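# Pooled Smoothing and the Value of Information Sharing in Multi-Product Supply Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retailer that does not share demand data can still help its manufacturer forecast by smoothing its orders. For a single product, smoothing is known to be an imperfect substitute for sharing. We show that the gap nearly closes when many products are ordered jointly. The setting is the two-tier Gaussian model with time-invariant linear policies and exact observation of the order history, extended to $n$ products and general lead times.

The inventory needed to make orders predictable obeys one inequality for the whole assortment, and a single product can bear it for all the others. For correlated demand with uniformly geometric memory, bounded lead times and bounded cost ratios, a policy in which one product carries a binomial filter comes within $O(\sqrt{n\log n})$ of the total full-information cost. The value of sharing per product therefore tends to zero. For independent products drawn from a finite catalog of nondegenerate types, we determine this value to leading order, with a constant given by a linear program. For fixed $n$ and a vanishing retailer cost weight, we find the optimal cost to leading order for every causal, strictly invertible vector ARMA demand. In that limit, joint ordering of identical independent products divides the optimal cost by $\sqrt n$, although no inventory is pooled.

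**Keywords:** inventory control; order smoothing; information sharing; multi-product supply chains; multivariate prediction.

## 1. Introduction

When a manufacturer sees only a retailer's orders, the ordering rule decides both when goods move and what the manufacturer can learn. These two roles conflict. If demand were shared, the retailer could order yesterday's sales today, and the manufacturer would know each order one period ahead. Without sharing, the same delay is useless, because it postpones the news together with the order.

Caldentey et al. (2026) study this conflict for one product. They prove that the manufacturer's forecast error cannot vanish unless the retailer's inventory variance diverges, and that Binomial Smoothing is within a constant factor of the best policy. The broader question behind their work is how much of the value of information sharing can be recovered by designing orders well. For one product, a substantial part can be out of reach. Wen et al. (2026) give an AR(1) instance in which sharing saves 29% even after the no-sharing policy has been optimized.

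Retailers, however, buy many products from the same manufacturer. If demands are independent and costs are additive, it is natural to expect the problem to separate by product, so that the value of sharing grows linearly in the number of products. We show that the problem does not separate.

The argument has three steps, all within the class of time-invariant linear policies.

1. We prove a conservation law. Predictable orders must be paid for with inventory variance, but the law constrains only the total over products.
2. We show that this total can be moved onto one product, which we call the *carrier*. The other products follow their full-information rules, up to small cross terms.
3. We match the two bounds to leading order, in large assortments and when the manufacturer's costs dominate.

The saving comes from the fact that inventory cost is proportional to a standard deviation. Placing a total variance of order $n\log n$ on one product costs only of order $\sqrt{n\log n}$.

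Section 2 reviews related work and Section 3 summarizes the results. Section 4 states the model, and Sections 5–7 develop the analysis. Section 8 discusses limitations. All proofs are in Appendix A.

## 2. Related Literature

**(a) Information sharing and invertibility.** Lee et al. (2000), Raghunathan (2001) and Gaur et al. (2005) ask when demand can be inferred from orders under a given replenishment rule. Chen and Lee (2009) optimize the rule when projected orders are shared. Our full-information benchmark is of this known kind. Raghunathan et al. (2017) study the bullwhip effect with several products, and Kovtun et al. (2019) study the sharing of disaggregated demand streams. In those papers the ordering rule is not designed to carry information across products.

**(b) Optimal smoothing without sharing.** Caldentey et al. (2025) solve the i.i.d. problem. Talwai et al. (2026) relate its solution to group delay and approximate it by ARMA rules. Caldentey et al. (2026) obtain a constant-factor guarantee for stationary demand and list multiple products as an open direction. Wen et al. (2026) find the exact frontiers for MA(1) and AR(1) demand. These results concern one product and one-step forecasts.

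**(c) Multivariable systems and function theory.** Several of our ideas have precedents elsewhere. In process control, the effect of an unstable zero can be shifted to a chosen output (Holt and Morari 1985), and total tracking error obeys a sum rule over such zeros (Qiu and Davison 1993). Systems with more outputs than inputs are generically free of zeros (Anderson and Deistler 2008). Our system is square, so removing its zeros has a cost, and we compute that cost.

Our conservation law is a matrix inequality modeled on the scalar local Dirichlet formula of Richter and Sundberg (1991). Our linear program is a harmonic majorant problem of the kind used in interpolation theory by Hartmann et al. (2004). One step uses the distance-to-a-subspace method for random matrices; see Rudelson and Vershynin (2009).

**Summary of Contributions and Positioning.** To our knowledge, this is the first analysis of optimal joint ordering of several products without demand sharing. It gives a bound that holds under arbitrary long-run correlation between products, and asymptotically exact costs for ARMA demand of any order and any lead times. The square-root law resembles that of Eppen (1979). There, stocks are physically combined. Here, each product keeps its own stock and serves its own customers.

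## 3. An Overview of Main Results

Let $\mathcal V$ be the optimal cost without sharing minus the optimal cost with sharing. Both are optimized over time-invariant linear policies.

**Result 1 (Conservation law).** For independent white-noise demands and unit lead times, the logarithmic single-product trade-off between inventory variance and forecast error holds after summing over products (Corollary 1). It can fail for an individual product (Example 1).

**Result 2 (Sharing is worth little per product).** With uniformly geometric memory, bounded lead times and bounded cost ratios, $\mathcal V=O(\sqrt{n\log n})$. Products may be heterogeneous and correlated (Theorem 1).

**Result 3 (The exact constant).** For independent products from a finite catalog of nondegenerate types, in converging proportions, $\mathcal V/\sqrt{n\log n}$ converges. The limit is given by a linear program over the unstable poles of the manufacturer's ideal forecasting filters (Theorem 2).

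**Result 4 (A square-root law).** Fix the assortment and multiply the retailer's costs by $\kappa\downarrow0$. The optimal cost is asymptotic to $\kappa\sqrt{(n/2)\log(1/\kappa)}$ times a coefficient of one product. That product has the smallest cost-weighted long-run demand risk that the other products do not explain (Theorem 3).

## 4. A Multi-Product Two-Tier Supply Chain Model

We write $\mathbb D$ for the open unit disk and $\mathbb T$ for its boundary. Integrals $\int_{\mathbb T}$ use normalized arc length unless another measure is shown. The Poisson kernel is $P_w(\zeta)=(1-|w|^2)/|\zeta-w|^2$.

The $i$th row of a matrix $f$ is $f^i$, and $e_i$ is the $i$th unit row. The Euclidean or Frobenius norm is $|\cdot|$, the operator norm is $|\cdot|_{\rm op}$, and the $L^2(\mathbb T)$ norm is $\|\cdot\|$. A function is *real* if $x(\bar z)=\overline{x(z)}$. We put
$$\|x\|_*:=\|x/(1-z)\|.$$
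If $x\in\mathbb H^2$ and $\|x\|_*<\infty$, then $x/(1-z)\in\mathbb H^2$ by Smirnov's theorem.

◇ **Market Demand.** Demand is $D_t=d+\psi(\mathcal B)\epsilon_t\in\mathbb R^n$, where $\mathcal B$ is the backshift operator and the $\epsilon_t$ are independent standard Gaussian vectors.

**Assumption 1.** The $n\times n$ matrix function $\psi$ is real, analytic near $\overline{\mathbb D}$, and invertible on $\overline{\mathbb D}$.

This assumption holds throughout. It covers every causal, strictly invertible vector ARMA process. We choose units so that the long-run covariance $\Gamma=\psi(1)\psi(1)^\top$ has unit diagonal.

◇ **Retailer's Policy.** Orders are $O_t=d+\varphi(\mathcal B)(D_t-d)$, where $\varphi$ is a real $n\times n$ matrix with entries in $\mathbb H^2$. We identify the policy with $f=\varphi\psi$, so that $O_t=d+f(\mathcal B)\epsilon_t$.

Product $i$ has delivery lead time $\ell_i\ge1$ and net inventory $I^i_t=I^i_{t-1}+O^i_{t-\ell_i}-D^i_t$. Its stationary standard deviation is
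$$\sigma_{I,i}=\|z^{\ell_i}f^i-\psi^i\|_* .$$
A policy is *admissible* if all these are finite, or equivalently if $\|f-\psi(1)\|_*<\infty$.

◇ **Manufacturer's Forecasts.** The manufacturer knows the policy and observes all past orders of all products. With production lead time $L_i\ge1$, its mean squared forecast error is
$$\sigma_{M,i}^2=\operatorname{Var}\big(O^i_{t+1}+\dots+O^i_{t+L_i}\mid O_s,\ s\le t\big).$$
Its information is represented by $\mathcal M$, the closed span of the rows $z^jf^i$, $j\ge0$, in the space of $\mathbb H^2$ rows. The policy is *invertible* if $\mathcal M$ is the whole space, so that orders reveal demand.

Write $f/(1-z)=\sum_jF_jz^j$ and $\psi/(1-z)=\sum_j\Psi_jz^j$. Define the linear map $f^i\mapsto m[f^i]$ by
$$(1+z+\dots+z^{L_i-1})f^i=\sum_{j<L_i}F^i_jz^j+z^{L_i}m[f^i].$$
The row $m[f^i]$ is the filter of the full-information forecast.

**Lemma 1.** Let $f$ be admissible, and put $v_i=\sum_{j<\ell_i}|\Psi^i_j|^2>0$ and $r_i=\operatorname{dist}(m[f^i],\mathcal M)$.

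(a) We have
$$\sigma_{I,i}^2=v_i+\sum_{j\ge0}|F^i_j-\Psi^i_{j+\ell_i}|^2,\qquad \sigma_{M,i}^2=\sum_{j<L_i}|F^i_j|^2+r_i^2 .$$

(b) There is a factorization $f=Q\Theta$, with $Q$ in $\mathbb H^2$ and $\Theta$ bounded, analytic and unitary a.e. on $\mathbb T$, such that
$$\mathcal M=\mathbb H^2\Theta,\qquad \log|\det Q(w)|=\int_{\mathbb T}P_w\log|\det f|,\qquad |Q^i(0)|\le\sigma_{M,i}.$$

(c) The rows of a bounded analytic matrix with outer determinant generate the whole space. In particular, a bounded policy with outer determinant is invertible.

◇ **The Supply-Chain Optimization Problem.** Given coefficients $k_i,c_i>0$, the cost and the optimal cost are
$$\mathcal C(f)=\sum_{i=1}^n\big(k_i\sigma_{I,i}+c_i\sigma_{M,i}\big),\qquad \mathcal C^*=\inf_{f\text{ admissible}}\mathcal C(f).$$
For $n=\ell_1=L_1=1$, this is the problem of Caldentey et al. (2026), with $\kappa=k_1/c_1$. Sharing demand sets every $r_i$ to zero. We denote the resulting optimal cost by $\mathcal C_F^*$, so that $\mathcal V=\mathcal C^*-\mathcal C_F^*$.

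## 5. Preliminaries

### 5.1. The Full-Information Benchmark

**Proposition 1.** Let $u_i^2=\sum_{j<L_i}|\Psi^i_{j+\ell_i}|^2$. Then $\mathcal C_F^*=\sum_i\mathcal C_{F,i}$, where
$$\mathcal C_{F,i}=\min_{0\le a\le1}\Big\{k_i\sqrt{v_i+(1-a)^2u_i^2}+c_i\,a\,u_i\Big\}.$$
If $a_i$ is the smallest minimizer, an optimal full-information policy $g$ is given by
$$\frac{g^i}{1-z}=a_i\sum_{j<L_i}\Psi^i_{j+\ell_i}z^j+\sum_{j\ge L_i}\Psi^i_{j+\ell_i}z^j. \tag{1}$$

**Definition 1.** Product $i$ is *postponed* if $k_iu_i<c_i\sqrt{v_i+u_i^2}$, and *responsive* if the reverse strict inequality holds. We set $\nu_i=1$ in the first case and $\nu_i=2$ in the second. In either case the product is *nondegenerate*.

A postponed product has $a_i=0$, and a responsive product has $0<a_i<1$. Every product with $k_i\le c_i$ is postponed. Nondegeneracy excludes at most one value of $k_i/c_i$.

### 5.2. A Conservation Law

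All our lower bounds on the value of sharing rest on the following inequality.

**Proposition 2.** Let $\phi$ be an $n\times n$ matrix with entries in $\mathbb H^2$ and $\|\phi-\mathrm{Id}\|_*<\infty$. Then $\mathcal E(\phi):=|\phi|^2-n-\log|\det\phi|^2$ is nonnegative, and
$$\int_{\mathbb T}\frac{\mathcal E(\phi(\zeta))}{|1-\zeta|^2}\ \le\ \|\phi-\mathrm{Id}\|_*^2 .$$

**Corollary 1.** If $\psi=\mathrm{Id}$ and all lead times equal one, every admissible policy satisfies
$$\sum_{i=1}^n\sigma_{I,i}^2\ \ge\ \sum_{i=1}^n\Big(\frac54+\frac12\log\frac1{2\sigma_{M,i}}\Big).$$

For $n=1$ and $\sigma_M\le1/2$, this is the exact frontier of Caldentey et al. (2025). For $n>1$, it does not say which product must hold the inventory.

## 6. Pooled Binomial Smoothing

We first show the mechanism with two products.

**Example 1.** Let $\psi=\mathrm{Id}$, with unit lead times. For $q\ge1$ and $\eta,\chi>0$ with $\eta\chi=2^{-q}$, take
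$$f(z)=\begin{pmatrix}z&\eta(1-z)\\[4pt]-\chi(1-z)&\dfrac{(1+z)^q-(1-z)^2}{2^qz}\end{pmatrix}.$$
Product 1 is ordered with a one-period delay and a small cross term. Product 2 uses shifted binomial weights and reveals the current demand for product 1.

The determinant is $((1+z)/2)^q$, so the policy is invertible. Hence $\sigma_{M,1}=\eta$ and $\sigma_{I,1}^2=2+\eta^2$. The forecast error of product 1 can vanish while its inventory variance stays bounded, which is impossible when it is ordered alone.

Take $(k_1,c_1)=(0.1,1)$, $(k_2,c_2)=(0.001,0.01)$, $q=10$ and $\chi=1/2$. Then $\sigma_{I,2}^2\approx4.369$ and $\sigma_{M,2}\approx0.500$. The table compares the resulting cost with the two benchmarks. Its first entry uses the single-product formula of Caldentey et al. (2025).

| Policy | Total cost |
|---|---|
| Optimum over product-by-product policies, no sharing | 0.1902 |
| Example 1, no sharing | 0.1505 |
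| Optimum with sharing | 0.1428 |

The next theorem shows that one binomial filter can serve a whole assortment.

**Definition 2.** For $K\ge1$, an instance is *$K$-regular* if all lead times are at most $K$, and $\psi$ is analytic on $|z|<1+1/K$ with $|\psi(z)\psi(1)^{-1}|_{\rm op}\le K$ there.

This condition limits serial dependence and places no further restriction on $\Gamma$. For example, $K$ is independent of $n$ if lead times are bounded and each product applies one of finitely many scalar ARMA filters to shocks with any nonsingular covariance.

**Theorem 1.** For every $K$ there is a constant $C_K$ with the following property. Consider any $K$-regular instance, and let
$$k_{\min}=\min_ik_i,\qquad X=\frac{2n\max_i\max(k_i,c_i)}{k_{\min}} .$$
There is an admissible invertible policy $f$ such that
$$\mathcal C(f)\ \le\ \mathcal C_F^*+C_K\,k_{\min}\sqrt{n\log X}.$$
It satisfies $\det f=\det\psi(1)\,\big(\tfrac{1+z}2\big)^q$ for some $q\le C_K\,n\log X$.

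The carrier is the product with the smallest $k_i$. Since $\mathcal C_F^*\ge\sum_ik_i\sqrt{v_i}$, the relative value of sharing is $O(\sqrt{\log X/n})$ whenever the $v_i$ are bounded away from zero. In particular, the 29% saving found by Wen et al. (2026) tends to zero when independent copies of their product are ordered jointly.

## 7. Asymptotically Exact Costs

### 7.1. Large Assortments and Cheap Carriers

In this subsection demands are independent, so $\psi$ is diagonal and we may take $\psi(1)=\mathrm{Id}$. Then $g^i=g_ie_i$ and $m[g^i]=m_ie_i$ for scalar functions $g_i,m_i$ that are analytic near $\overline{\mathbb D}$.

The ratio $m_i/g_i$ is the filter that would turn orders into the full-information forecast. Let $Z_i$ be the finite set of its poles in $\mathbb D$. These poles are what prevents the manufacturer from using that filter.

For a finite set $Z\subset\mathbb D$ and weights $\alpha:Z\to[0,\infty)$, define the linear program
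$$\Lambda(\alpha)=\inf_{\mu\ge0}\Big\{\int_{\mathbb T}\frac{2\,d\mu(\zeta)}{|1-\zeta|^2}\ :\ \int_{\mathbb T}P_w\,d\mu\ge\alpha(w)\ \text{ for all }w\in Z\Big\}. \tag{2}$$
The measure $\mu$ describes which frequencies the carrier suppresses. The objective is the delay this causes.

Fix a finite catalog of nondegenerate product types. Each type specifies a scalar demand filter, two lead times and two cost coefficients. Let $Z$ consist of $0$ and the poles of all types.

**Theorem 2.** Consider a sequence of assortments of $n=N+1\ge2$ independent products with the following properties.

1. Products $1,\dots,N$ are drawn from the catalog.
2. Product $n$ is of a catalog type, with both cost coefficients multiplied by some $\omega\in(0,1]$, and $k_n=\min_ik_i$.
3. Along the sequence, $\tau:=\log(\sqrt N/\omega)\to\infty$ and, for every $w\in Z$,
$$\alpha_N(w):=\frac1N\sum_{i\le N:\ w\in Z_i}\frac1{\nu_i}\ \longrightarrow\ \alpha(w).$$

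Then
$$\frac{\mathcal C^*-\mathcal C_F^*}{k_n\sqrt{N\tau}}\ \longrightarrow\ \sqrt{\Lambda(\alpha)} .$$

The theorem covers large assortments ($\omega=1$ and $N\to\infty$). It also covers one product with one cheap companion ($N=1$ and $\omega\to0$). Its lower bound applies to all admissible policies, including noninvertible ones.

**Corollary 2.** Consider $n\to\infty$ independent copies of one product, with retailer coefficient $k$.

(a) If the product is postponed, then $\mathcal V\sim\frac k2\sqrt{n\log n}$, whatever its demand filter and lead times.

(b) For i.i.d. demand, unit lead times and $(k,c)=(\kappa,1)$,
$$\lim_{n\to\infty}\frac{\mathcal V}{\sqrt{n\log n}}=\begin{cases}\kappa/2,&0<\kappa<\sqrt2,\\[4pt]\kappa\sqrt{\dfrac18\Big(\dfrac2{\sqrt{\kappa^2-1}}-1\Big)},&\sqrt2<\kappa<\sqrt5,\\[6pt]0,&\kappa\ge\sqrt5 .\end{cases}$$

### 7.2. The Small-$\kappa$ Regime

We now return to correlated demand. Let $\varsigma_i=((\Gamma^{-1})_{ii})^{-1/2}$. This is the long-run standard deviation of the demand for product $i$, conditional on all other products.

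**Theorem 3.** Fix $n\ge1$, a demand process satisfying Assumption 1, and any lead times and cost coefficients. Replace each $k_i$ by $\kappa k_i$. As $\kappa\downarrow0$,
$$\mathcal C^*\ \sim\ \kappa\,\Big(\min_ik_i\varsigma_i\Big)\sqrt{\frac n2\log\frac1\kappa}.$$

For independent products, the case $n=1$ shows that the optimum over product-by-product policies is asymptotic to $\kappa(\sum_ik_i)\sqrt{\frac12\log(1/\kappa)}$. Joint ordering improves on this by the factor $\sum_ik_i/(\sqrt n\,k_{\min})$. This factor is at least $\sqrt n$, with equality for identical products. Thus no class of product-by-product policies has an approximation guarantee that is uniform in both $n$ and $\kappa$.

## 8. Concluding Remarks

In this model, the value of information sharing belongs to the assortment as a whole. Adding single-product estimates can overstate it by an unbounded factor, even when demands are independent and costs are additive. In the regimes we solve, it is asymptotically optimal to let one product absorb the additional smoothing.

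The results have limits. The lower bounds concern time-invariant linear policies, as in the single-product literature. The upper bounds use the model's assumption that the policy and the infinite order history are known exactly. Our filters suppress some signals by factors that are exponentially small in $n\log n$, so we expect them to be sensitive to rounding and estimation error. For independent products, using one carrier per group of fixed size keeps the filters independent of $n$, at the price of a fixed gap per product.

We do not find the exact optimum for finite $n$, and Theorem 2 excludes the threshold in Definition 1. These two questions, and the effect of noise in recorded orders, remain open.

## Appendix A. Proofs

Besides standard facts about scalar Hardy spaces, we use two published theorems.

**Factorization** (Wiener and Masani 1957; Helson and Lowdenslager 1958). Let $f$ be a square matrix with entries in $\mathbb H^2$ and $\det f\not\equiv0$. Then $f=Q\Theta$, where $Q$ has entries in $\mathbb H^2$, $\det Q$ is outer, and $\Theta$ is bounded, analytic and unitary a.e. on $\mathbb T$. The rows of $f$ generate $\mathbb H^2\Theta$. The one-step prediction error covariance of $f(\mathcal B)\epsilon_t$ is $Q(0)Q(0)^*$.

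**Corona theorem** (Rosenblum 1980; Tolokonnikov 1981). If an analytic column $h$ satisfies $0<\delta\le|h|\le1$ on $\mathbb D$, there is an analytic row $y$ with $yh=1$ and $|y|\le A\delta^{-4}$. The constant $A$ does not depend on the length of $h$.

If $h$ is real, averaging $y(z)$ and $\overline{y(\bar z)}$ makes $y$ real.

### Proof of Lemma 1

The formula for $\sigma_{I,i}$ is Parseval's identity. The centered sum of the next $L_i$ orders equals
$$\sum_{j<L_i}F^i_j\epsilon_{t+L_i-j}+m[f^i](\mathcal B)\epsilon_t .$$
The first term is independent of the past. Projecting the second on past orders leaves variance $r_i^2$. This proves (a).

Admissibility gives $f(\rho)\to\psi(1)$ as $\rho\uparrow1$, so $\det f\not\equiv0$ and the factorization theorem applies. Conditioning on orders through period $t+L_i-1$ can only reduce $\sigma_{M,i}^2$, and it leaves variance $|Q^i(0)|^2$. This proves (b).

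For (c), call the matrix $\phi$. The space generated by its rows is invariant under multiplication by $\mathbb H^\infty$. It contains each $(\det\phi)e_i$, because $\operatorname{adj}(\phi)\phi=(\det\phi)\mathrm{Id}$. Beurling's theorem completes the proof. ∎

### Proof of Proposition 1

With $r_i=0$, the cost separates by rows. By Lemma 1(a), it is optimal to set $F^i_j=\Psi^i_{j+\ell_i}$ for $j\ge L_i$. Projecting $(F^i_j)_{j<L_i}$ onto the segment from $0$ to $(\Psi^i_{j+\ell_i})_{j<L_i}$ does not increase its distance to either endpoint. This leaves the stated scalar problem. ∎

### Proof of Proposition 2

If $x_1,\dots,x_n$ are the eigenvalues of $\phi\phi^*$, then $\mathcal E(\phi)=\sum_j(x_j-1-\log x_j)\ge0$. Also
$$\mathcal E(\phi)=|\phi-\mathrm{Id}|^2+2\operatorname{Re}\operatorname{tr}(\phi-\mathrm{Id})-2\log|\det\phi| .$$
For $0<\rho<1$, integrate this against $|\zeta-\rho|^{-2}=P_\rho(\zeta)/(1-\rho^2)$. We have $|\zeta-\rho|^2\ge\rho|1-\zeta|^2$. Since $\det\phi\in\mathbb H^{2/n}$, we also have $\int_{\mathbb T} P_\rho\log|\det\phi|\ge\log|\det\phi(\rho)|$. Therefore
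$$\int_{\mathbb T}\frac{\mathcal E(\phi)}{|\zeta-\rho|^2}\le\frac{\|\phi-\mathrm{Id}\|_*^2}{\rho}+\frac{2\operatorname{Re}\operatorname{tr}(\phi(\rho)-\mathrm{Id})-2\log|\det\phi(\rho)|}{1-\rho^2}.$$
Every $\mathbb H^2$ function is $o((1-\rho)^{-1/2})$ at $\rho$ as $\rho\uparrow1$. Hence $|\phi(\rho)-\mathrm{Id}|^2=o(1-\rho)$. The last numerator is $O(|\phi(\rho)-\mathrm{Id}|^2)$, so the last term tends to zero. Fatou's lemma gives the result. ∎

### Proof of Corollary 1

Put $y=|1-\zeta|^2$. For $0<y<4$, minimizing over $x>0$ gives
$$\frac{x-1-\log x}{y}+\frac14\log x\ \ge\ -\frac14-\Big(\frac1y-\frac14\Big)\log\Big(1-\frac y4\Big),$$
with equality at $x=1-y/4$. We have $\int_{\mathbb T}\log(1-y/4)=-\log4$. Integration by parts gives $\int_{\mathbb T}y^{-1}\log(1-y/4)=-\frac12$. The right side therefore integrates to $\frac14-\frac12\log2$.

Sum over the eigenvalues of $ff^*$ and integrate. Proposition 2 and Lemma 1(b) give
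$$\|f-\mathrm{Id}\|_*^2+\tfrac12\log|\det Q(0)|\ge n\big(\tfrac14-\tfrac12\log2\big).$$
Finally, $\sum_i\sigma_{I,i}^2=n+\|f-\mathrm{Id}\|_*^2$, and $|\det Q(0)|\le\prod_i\sigma_{M,i}$ by Hadamard's inequality. ∎

### Proof of Theorem 1

Constants in this proof depend only on $K$. Scale costs so that the largest coefficient is one, and label products so that $k_n=k_{\min}=2n/X$. Put $N=n-1$. Note that $X\ge2n$, that the rows of $\psi(1)$ have norm one, and that $|\psi(1)|_{\rm op}\le\sqrt n$.

Let $G=g\psi(1)^{-1}$ and $\bar\psi=\psi\psi(1)^{-1}$. By (1), their Taylor coefficients satisfy $G_j=\sum_{|l-j|\le K}A_{jl}\bar\psi_l$, where the $A_{jl}$ are diagonal with entries in $[0,1]$. Cauchy's estimates then bound $|G|_{\rm op}$ and $|G'|_{\rm op}$ by $C$ on $|z|\le1+1/(2K)$. Since $G(1)=\mathrm{Id}$, there is a constant $\varrho\in(0,1/(4K)]$ with $|G-\mathrm{Id}|_{\rm op}\le1/4$ on $|1-z|\le2\varrho$.

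**Step 1: Perturb the first $N$ rows to have full rank on $\overline{\mathbb D}$.** This step is empty if $n=1$. Let $G_0$ consist of the first $N$ rows of $G$. Let $R_0,R_1$ be $N\times n$ matrices with independent standard real Gaussian entries, and set
$$H(z)=G_0(z)+\eta(1-z)(R_0+zR_1),\qquad\eta=\frac{X^{-3}}{64n}.$$
By Markov's inequality, $|R_0|+|R_1|\le8n$ with probability at least $3/4$. On that event,
$$|H-G_0|\le\tfrac14X^{-3}|1-z|\qquad\text{for }|z|\le1+1/(2K). \tag{A1}$$
Consequently $H$ is $C_0$-Lipschitz on $\overline{\mathbb D}$ in operator norm, and $|H-(\mathrm{Id}\ \ 0)|_{\rm op}\le1/2$ on $|1-z|\le2\varrho$.

Fix $0<\delta\le1/2$ and $z\in\overline{\mathbb D}$ with $|1-z|\ge\varrho$. Suppose the $N$th singular value satisfies $\sigma_{\min}(H(z))\le2\delta$. Then some row of $H(z)$ lies within $2\delta\sqrt n$ of the span of the others.

Fix a row and condition on the others. They span at most $n-2$ dimensions, so we may choose a complex two-dimensional subspace orthogonal to them. Let $\xi_0+z\xi_1$ be the corresponding row of $R_0+zR_1$. Its projection on that subspace must lie in a fixed ball of radius
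$$u=\frac{2\delta\sqrt n}{\eta\varrho}\le CX^5\delta.$$

This projection is a Gaussian vector in $\mathbb R^4$, and we bound its covariance from below in two ways.

- The covariance of the projection of $\xi_0$ has trace $2$ and eigenvalues at most $1$. Two of its eigenvalues are therefore at least $1/3$. Adding the independent term $z\xi_1$ can only increase them.
- Each coordinate of $\xi_0+z\xi_1$ has a real covariance matrix with determinant $(\operatorname{Im}z)^2$ and trace at most $2$. All four eigenvalues of the projected covariance are therefore at least $(\operatorname{Im}z)^2/2$.

It follows that
$$\Pr\big(\sigma_{\min}(H(z))\le2\delta\big)\le Cn\min\{u^2,\ u^4|\operatorname{Im}z|^{-4}\}.$$

Take a maximal $(\delta/C_0)$-separated subset of $\{z\in\overline{\mathbb D}:|1-z|\ge\varrho\}$. It has at most $C\delta^{-2}$ points, of which at most $C\delta^{-5/3}$ satisfy $|\operatorname{Im}z|\le\delta^{1/3}$. The probability that $\sigma_{\min}\le2\delta$ at one of its points is at most
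$$Cn\big(\delta^{-5/3}u^2+\delta^{-10/3}u^4\big)\le CX^{21}\delta^{1/3}.$$
This is below $1/2$ for $\delta=X^{-C'}$ with $C'$ large. We may therefore fix $R_0,R_1$ so that (A1) holds and $\sigma_{\min}(H)\ge\delta$ throughout $\overline{\mathbb D}$.

**Step 2: Complete $H$ to a matrix of determinant one.** Let $h$ be the cofactor column of $H$, so that $\det\binom Hx=xh$ for every row $x$. By the Cauchy–Binet formula, $|h|^2=\det HH^*$. Hence $\delta^N\le|h|\le C^N$ on $\mathbb D$. The corona theorem gives a real analytic row $y$ with $yh=1$ and $|y|\le X^{Cn}$.

The last entry of $h$ is $h_n=\det H_0$, where $H_0$ is the left $N\times N$ block of $H$. On $|1-z|\le2\varrho$, the eigenvalues of $H_0$ are within $1/2$ of $1$. There the function $\lambda=-\operatorname{tr}\log H_0$ is real and analytic, with
$$|\lambda|\le n,\qquad\lambda(1)=0,\qquad e^\lambda=1/h_n .$$
Let $S$ be the Taylor polynomial of $e^\lambda$ at $1$, of degree $p$. By Cauchy's estimates,
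$$|S-e^\lambda|\le e^n2^{-p}\frac{|1-z|}{\varrho}\quad\text{for }|1-z|\le\varrho,\qquad |S|\le2e^n\varrho^{-p}\quad\text{on }\mathbb D .$$
Define $Y=Se_n+(1-Sh_n)y$. Then $Yh=1$, and near $1$ we have $Y-e^\lambda e_n=(S-e^\lambda)(e_n-h_ny)$. Taking $p=\lceil C_1n\log X\rceil$ with $C_1$ large gives, for $z\in\mathbb D$,
$$|Y|\le X^{C_2n},\qquad |Y-e^\lambda e_n|\le X^{-3}|1-z|\quad\text{if }|1-z|\le\varrho. \tag{A2}$$

**Step 3: Apply the binomial filter.** Let $\Delta=((1+z)/2)^q$, with $q=\lceil C_3n\log X\rceil$. On $\overline{\mathbb D}$ we have $|1+z|^2\le4-|1-z|^2$, so $|\Delta|\le e^{-q|1-z|^2/8}$. For $C_3$ large,
$$|\Delta Y|\le X^{-3}\qquad\text{for }z\in\mathbb D,\ |1-z|\ge\varrho. \tag{A3}$$
Define the policy
$$f=\begin{pmatrix}H\\ \Delta Y\end{pmatrix}\psi(1).$$
It is real and bounded, and $\det f=\Delta\det\psi(1)$ is outer. By Lemma 1(c), every $r_i$ is zero.

**Step 4: Bound the cost.** For $i<n$, (A1) gives $\|f^i-g^i\|_*\le X^{-3}\sqrt n$. By Lemma 1(a), these products together exceed their full-information costs by at most $2n^{3/2}X^{-3}\le k_n$.

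For the carrier, (A3) gives $|f^n|\le X^{-3}\sqrt n$ on $|z|\le1/2$. Cauchy's estimates then give $\sigma_{M,n}\le Ck_n$.

Now let $\zeta\in\mathbb T$ with $|1-\zeta|\le\varrho$. The Taylor coefficients of $\lambda$ at $1$ are real, and $\operatorname{Re}(1-\zeta)=|1-\zeta|^2/2$. Hence
$$|\lambda|\le Cn|1-\zeta|,\qquad|\operatorname{Re}\lambda|\le Cn|1-\zeta|^2 .$$
For $C_3$ large it follows that $|\Delta e^\lambda|\le1$, and so
$$|\Delta e^\lambda-1|\le\min\{2,\ Cq|1-\zeta|\}.$$
By (A2), $|f^n-\psi^n(1)|\le|\Delta e^\lambda-1|+|1-\zeta|$ a.e. on this arc. By (A3), it is at most $2$ a.e. off the arc. Integration gives $\|f^n-\psi^n(1)\|_*^2\le Cq$, so $f$ is admissible.

Regularity gives $\|z^{\ell_n}\psi^n(1)-\psi^n\|_*\le C\sqrt n$. Thus $\sigma_{I,n}\le C\sqrt q$, and $\mathcal C(f)\le\mathcal C_F^*+Ck_n\sqrt q$. ∎

### Three Lemmas for Theorems 2 and 3

For an admissible policy, define the excess cost of product $i$ and its distance from the benchmark by
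$$E_i=k_i\sigma_{I,i}+c_i\sigma_{M,i}-\mathcal C_{F,i}\ge0,\qquad\delta_i=\|f^i-g^i\|_*,\qquad s_i=\sqrt{\delta_i^2+r_i^2}.$$
The definitions give
$$\|f^i-g^i\|\le2\delta_i,\qquad\|m[f^i]-m[g^i]\|\le2\delta_i. \tag{A4}$$

**Lemma 2.** For a nondegenerate product,
$$E_i\le Cs_i^{\nu_i},\qquad s_i\le C\big(\sqrt{E_i}+E_i\big).$$
For a postponed product, also $\sigma_{M,i}\le CE_i$. The constant depends only on $(k_i,c_i,u_i,v_i)$.

*Proof.* Drop the index $i$. Let $x=(f^i-g^i)/(1-z)$, and let $x_L$ be its truncation to degrees below $L$. Let $p=\sum_{j<L}\Psi^i_{j+\ell}z^j$, so that $\|p\|=u$. In the real Hilbert space of pairs consisting of a number and a real $\mathbb H^2$ row, put
$$y_1=\big(\sqrt v,\ x-(1-a)p\big),\qquad y_2=\big(r,\ ap+x_L\big).$$
Then $\sigma_I=\|y_1\|$ and $\sigma_M=\|y_2\|$. Let $y_0=(\sqrt v,-(1-a)p)$, $\hat y=y_0/\|y_0\|$ and $\lambda=k(1-a)/\|y_0\|$.

For a responsive product, the first-order condition for $a$ is $\lambda u=c$. For a postponed product, $a=0$ and $\lambda u<c$. In both cases,
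$$E=k\big[\|y_1\|-\langle y_1,\hat y\rangle\big]+\big[c\|y_2\|-\lambda\langle y_2,(0,p)\rangle\big].$$

For a unit vector $e$, we have $\|y\|-\langle y,e\rangle\ge\|y^\perp\|^2/(2\|y\|)$, where $y^\perp$ is the component of $y$ orthogonal to $e$. The component of $y_1$ orthogonal to $\hat y$ has squared norm at least $\delta^2v/\|y_0\|^2$. The second bracket is at least $cr^2/(2\|y_2\|)$ for a responsive product. For a postponed product, it is at least $(c-\lambda u)\sigma_M$, and $\sigma_M\ge r$.

Since $\|y_1\|,\|y_2\|\le C+s$, we obtain $CE\ge s^2/(1+s)$. This proves the last two assertions.

For a postponed product, $E\le Cs$ by the triangle inequality. For a responsive product, apply
$$\|y+h\|\le\|y\|+\frac{\langle y,h\rangle}{\|y\|}+\frac{\|h\|^2}{2\|y\|}$$
at $y=y_0$ and at $y=(0,ap)$. The linear terms cancel because $\lambda u=c$, which leaves $E\le Cs^2$. ∎

In the next two lemmas, $Z\subset\mathbb D$ is finite, nonempty and closed under conjugation. The sets $U_w\subset\mathbb D$ are disjoint closed disks of a common radius, centered at the points $w\in Z$. Their union is $U$.

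**Lemma 3.** Fix the disks $U_w$ and a finite family of real finite Blaschke products with zeros in $Z$. There is a constant $C$ with the following property. Let $b_1,\dots,b_N$ belong to the family, let $\eta_1,\dots,\eta_N\in(0,1]$, and let $\Delta\in\mathbb H^\infty$ be real. Put $n=N+1$, $B=\prod_ib_i$, and
$$\theta=C^n\max_{w\in Z}\Big\{\sup_{U_w}|\Delta|\prod_{i:\ b_i(w)=0}\eta_i^{-1}\Big\}.$$
Then there is a real bounded analytic $n\times n$ matrix $\phi$ with $\det\phi=\Delta$ such that:

(a) $|\phi^i-b_ie_i|\le C\eta_i|1-z|$ on $\overline{\mathbb D}$, for $i\le N$;

(b) $|\phi^n-(\Delta/B)e_n|\le\theta|1-z|$ a.e. on $\mathbb T$, and $|\phi^n|\le\theta$ on $U$.

*Proof.* We begin with a division step. Let $W$ be a real row that is analytic near $U$. Let $b$ be a real Blaschke product of degree $j$ with zeros in $Z$, and let $\Pi$ be the monic polynomial with the same zeros. Define the real polynomial row
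$$x(z)=\frac{1-z}{2\pi\mathrm i}\oint_{\partial U}\frac{W(s)}{(1-s)\Pi(s)}\,\frac{\Pi(s)-\Pi(z)}{s-z}\,ds .$$
By Cauchy's formula, $W-x$ is divisible by $\Pi$ on $U$. Both $|\Pi|$ and $|b|$ are at least $C^{-j}$ on $\partial U$. With the maximum principle, this gives $W=x+b\xi$ on $U$, where
$$|x|\le C^{j+1}|1-z|\sup_U|W|\ \text{ on }\overline{\mathbb D},\qquad|\xi|\le C^{j+1}\sup_U|W|\ \text{ on }U. \tag{A5}$$
The constant does not depend on the length of $W$.

We now build the first $N$ rows, from the bottom up. At each stage we maintain three real objects:

- a matrix $H'$ with one more column than rows;
- a column $h'$ with $H'h'=0$, whose last entry is the product of the $b_i$ used so far;
- a row $y'$, analytic near $U$, with $y'h'=1$ and $|y'|\le M'$.

Here $M'$ is a positive constant on each disk, equal on conjugate disks. We start with no rows and $h'=y'=M'=1$.

To add a product with data $(b,\eta)$, use (A5) to write $y'/M'=x+b\xi$, with $|x|\le C|1-z|$ and $|\xi|\le C$. Set
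$$H=\begin{pmatrix}b&\eta x\\0&H'\end{pmatrix},\qquad h=\begin{pmatrix}-\eta\,xh'\\ b\,h'\end{pmatrix},\qquad y=\begin{cases}(0,\ y'/b)&\text{on }U_w\text{ if }b(w)\ne0,\\ M'\,(-1/\eta,\ \xi)&\text{on }U_w\text{ if }b(w)=0.\end{cases}$$
Then $Hh=0$ and $yh=1$. The bound $M'$ is multiplied by $C$ in the first case and by $C/\eta$ in the second.

After $N$ steps, the rows of $H$ satisfy (a), and
$$|h|\le C^N\ \text{ on }\overline{\mathbb D},\qquad|y|\le C^N\prod_{i:\ b_i(w)=0}\eta_i^{-1}\ \text{ on }U_w.$$
The left $N\times N$ block of $H$ is triangular with determinant $B$. Both $h$ and the cofactor column of $H$ lie in the kernel of $H$ and have last entry $B$. They are therefore equal.

Apply (A5) once more to write $\Delta y=x+B\xi$ on $U$. The function $\rho=(\Delta-xh)/B$ equals $\xi h$ on $U$, so it is analytic and bounded on $\mathbb D$. Complete $H$ with the row $\phi^n=x+\rho e_n$. Then $\det\phi=xh+\rho B=\Delta$.

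On $\mathbb T$ we have $\phi^n-(\Delta/B)e_n=x-(xh/B)e_n$. On $U$ we have $\phi^n=x+(\xi h)e_n$. Since $\deg B\le CN$, part (b) follows from (A5) after enlarging $C$. ∎

**Lemma 4.** (a) If $W$ is real, analytic on $\mathbb D$ and at $1$, and satisfies $|W|\le1$ and $W(1)=1$, then $\|W-1\|_*^2\le W'(1)$.

(b) Suppose $\alpha(\bar w)=\alpha(w)$, and let $\gamma>0$. There are disks $U_w$ and a number $\gamma'>0$ such that, for every $A>0$, some real outer function $\Delta_A$ satisfies
$$|\Delta_A|\le1,\qquad\sup_{U_w}|\Delta_A|\le e^{-A(\alpha(w)+\gamma')},\qquad\|\Delta_A-1\|_*^2\le A\big(\Lambda(\alpha)+\gamma\big).$$

*Proof.* For (a), the inequality $|1-W|^2\le2\operatorname{Re}(1-W)$ gives
$$\int_{\mathbb T}\frac{|1-W|^2}{|\zeta-\rho|^2}\le\frac{2(1-W(\rho))}{1-\rho^2}.$$
Let $\rho\uparrow1$ and apply Fatou's lemma.

For (b), take a nearly optimal measure in (2) and average it with its reflection. Add a small atom at $-1$, which makes all constraints strict. Then delete a small arc around $1$ and convolve with a narrow even kernel. The resulting measure $\mu$ has a bounded even density that vanishes near $1$. It satisfies all constraints strictly, and its objective value is at most $\Lambda(\alpha)+\gamma$.

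By continuity, $\int P_z\,d\mu\ge\alpha(w)+\gamma'$ on small disks $U_w$, for some $\gamma'>0$. Set
$$\Delta_A(z)=\exp\Big(-A\int_{\mathbb T}\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta)\Big).$$
This function is real, outer and analytic at $1$. Symmetry gives $\Delta_A(1)=1$, and differentiation gives $\Delta_A'(1)=A\int2|1-\zeta|^{-2}d\mu$. Now apply (a). ∎

### Proof of Theorem 2

Constants may depend on the catalog and on the number $\gamma$ below, but not on $N$ or $\omega$. The ratios $k_n/\omega$ and $c_n/\omega$ are bounded above and away from zero.

Factor $g_i=b_i\beta_io_i$ as follows. The Blaschke product $b_i$ has its zeros at the poles of $m_i/g_i$, with their orders. The Blaschke product $\beta_i$ contains the remaining zeros of $g_i$ in $\mathbb D$. Both are real and normalized to equal $1$ at $1$. The factor $o_i$ is analytic near $\overline{\mathbb D}$ and has no zeros in $\mathbb D$, so it is outer. By construction, $m_i/\beta_i$ is analytic near $\overline{\mathbb D}$ and does not vanish on $Z_i$.

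**Upper bound.** Fix $\gamma>0$. Apply Lemma 3 with $\eta_i=e^{-\tau/\nu_i}$ and with $\Delta=\Delta_{N\tau}$ from Lemma 4. Then
$$\log\theta\le Cn-N\tau\min_{w\in Z}\big(\alpha(w)+\gamma'-\alpha_N(w)\big)\longrightarrow-\infty .$$
Define
$$f=\operatorname{diag}(o_1,\dots,o_N,1)\ \phi\ \operatorname{diag}(\beta_1,\dots,\beta_N,1).$$
The product of the first two factors has outer determinant. By Lemma 1(c), $\mathcal M=\mathbb H^2\operatorname{diag}(\beta_1,\dots,\beta_N,1)$. This space contains $m_ie_i$ for every $i\le N$, so $r_i\le2\delta_i$ by (A4).

Lemma 3(a) gives $\delta_i\le C\eta_i$. By Lemma 2,
$$\sum_{i\le N}E_i\le C\sum_{i\le N}\eta_i^{\nu_i}=CNe^{-\tau}=C\omega\sqrt N .$$
For the carrier, Lemmas 3(b) and 4 give
$$\|f^n-e_n\|_*\le\|\Delta-1\|_*+\|B-1\|_*+\theta\le\sqrt{N\tau(\Lambda(\alpha)+\gamma)}+C\sqrt N,$$
because $B'(1)=\sum_ib_i'(1)\le CN$. In particular, $f$ is admissible. Moreover, $\sigma_{I,n}\le\|f^n-e_n\|_*+C$ and $\sigma_{M,n}\le L_n\|f^n\|\le C$. Hence
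$$\mathcal V\le k_n\sqrt{N\tau(\Lambda(\alpha)+\gamma)}+C\omega\sqrt N .$$
Divide by $k_n\sqrt{N\tau}$, pass to the limit, and then let $\gamma\downarrow0$.

**Lower bound.** Choose an admissible $f$ whose total excess $E=\sum_{i\le n}E_i$ is at most $\mathcal V+\omega$. By the upper bound,
$$E\le C\omega\sqrt{N\tau}=CNx,\qquad\text{where }x:=\sqrt\tau\,e^{-\tau}.$$
Since $\mathcal C_{F,i}\le k_i\sqrt{v_i+u_i^2}$, every product satisfies
$$\|f^i-e_i\|_*\le\sigma_{I,i}+C\le E_i/k_i+C. \tag{A6}$$

Write $f=Q\Theta$ as in Lemma 1(b), and fix $w\in Z$. We bound the rows of $Q(w)$. For every product, $|Q^i(w)|\le C\|Q^i\|=C\|f^i\|$. By (A6), this is at most $C(1+E_i)$ for $i\le N$, and at most $C\sqrt{N\tau}$ for $i=n$.

If $i\le N$ and $w\in Z_i$, we claim the stronger bound
$$|Q^i(w)|\le CE_i^{1/\nu_i}(1+E_i). \tag{A7}$$

For a postponed product, $a_i=0$ gives $m_i/g_i=(1+\dots+z^{L_i-1})/z^{L_i}$. Thus $Z_i=\{0\}$, and $|Q^i(0)|\le\sigma_{M,i}\le CE_i$ by Lemmas 1(b) and 2.

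For a responsive product, let $R\Theta$ be the projection of $m[f^i]$ on $\mathcal M$. By (A4),
$$\|Q^i\Theta-g_ie_i\|\le2s_i,\qquad\|R\Theta-m_ie_i\|\le3s_i .$$
Multiply the first difference by $m_i$ and the second by $g_i$, and subtract. On $\mathbb T$, the matrix $\Theta$ is unitary and $|\beta_i|=1$. Hence
$$\|(m_i/\beta_i)Q^i-b_io_iR\|\le Cs_i .$$
The row on the left belongs to $\mathbb H^2$. Evaluate it at $w$, where $b_i$ vanishes and $m_i/\beta_i$ does not. This gives $|Q^i(w)|\le Cs_i$, and Lemma 2 yields (A7).

Now use Hadamard's inequality, together with $\log E_i\le\log x+E_i/x$. Since $E/x\le CN$,
$$\log|\det Q(w)|\le N\alpha_N(w)\log x+CN+\tfrac12\log(N\tau)=-N\tau\big(\alpha(w)+o(1)\big).$$

Let $\mu$ be the measure with density $(-\log|\det f|-n/2)^+$. By Lemma 1(b),
$$\int_{\mathbb T}P_w\,d\mu\ge-\log|\det Q(w)|-\frac n2\ge N\tau\big(\alpha(w)-o(1)\big)\qquad\text{for all }w\in Z.$$
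Thus $\mu/(N\tau)$ becomes feasible for (2) after adding an atom of mass $o(1)$ at $-1$. Twice the density of $\mu$ is at most $\mathcal E(f)$. Proposition 2 therefore gives
$$\|f-\mathrm{Id}\|_*^2\ge\int_{\mathbb T}\frac{2\,d\mu}{|1-\zeta|^2}\ge N\tau\big(\Lambda(\alpha)-o(1)\big).$$
On the other hand, (A6) and $k_n=\min_ik_i$ give
$$\|f-\mathrm{Id}\|_*\le\Big(\sum_i(E_i/k_i)^2\Big)^{1/2}+C\sqrt n\le\frac E{k_n}+C\sqrt n .$$
Hence $E\ge k_n\sqrt{N\tau}\,(\sqrt{\Lambda(\alpha)}-o(1))$. Since $\mathcal V\ge E-\omega$, the proof is complete. ∎

### Proof of Corollary 2

Suppose $\alpha$ is supported at one real point $w$. With $y=|1-\zeta|^2$,
$$yP_w(\zeta)=\frac{(1-w^2)\,y}{(1-w)^2+wy}.$$
This is increasing in $y\in[0,4]$, so an atom at $-1$ solves (2). Therefore
$$\Lambda(\alpha)=\alpha(w)\,\frac{1+w}{2(1-w)}. \tag{A8}$$
Apply Theorem 2 with $\omega=1$, so that $\tau=\frac12\log N$. A postponed product has $Z_i=\{0\}$ and $\alpha(0)=1$. Then $\Lambda=1/2$, which proves (a).

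In (b), $u=v=1$, so the product is postponed exactly when $\kappa<\sqrt2$. For $\kappa>\sqrt2$, we have $a=1-(\kappa^2-1)^{-1/2}$ and
$$\frac{m_i}{g_i}=\frac{1-a}{a+(1-a)z}.$$
The pole $w=-a/(1-a)$ lies in $\mathbb D$ exactly when $\kappa<\sqrt5$. In that case $\alpha(w)=1/2$, and (A8) gives $\Lambda=(1-2a)/4$. Otherwise $\Lambda=0$. ∎

### Proof of Theorem 3

Constants are independent of $\kappa$. Label products so that $k_n\varsigma_n=\min_ik_i\varsigma_i$, and put $A=n\log(1/\kappa)$.

**Upper bound.** Write $\psi(1)=R\Omega$, where $\Omega$ is orthogonal and $R$ is lower triangular with positive diagonal. Then $R_{nn}=\varsigma_n$.

Take $Z=\{0\}$ and $\alpha(0)=1$, so that $\Lambda(\alpha)=1/2$ by (A8). Fix $\gamma>0$ and let $L=\max_iL_i$. Apply Lemma 3 with $b_i=z^L$, $\eta_i=\kappa$ and $\Delta=\Delta_A$. Then $\theta\le C\kappa^n\kappa^{-(n-1)}=C\kappa$. By Lemma 3 and Cauchy's estimates, the first $L$ Taylor coefficients of $\phi$ are $O(\kappa)$.

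The policy $f=R\phi\Omega$ is invertible, so every $\sigma_{M,i}$ is $O(\kappa)$. The first $n-1$ rows of $f-\psi(1)=R(\phi-\mathrm{Id})\Omega$ do not involve $\phi^n$. Hence $\sigma_{I,i}=O(1)$ for $i<n$. Lemmas 3(b) and 4 give
$$\sigma_{I,n}\le\varsigma_n\sqrt{A(1/2+\gamma)}+C .$$
Thus $\mathcal C^*\le\kappa k_n\varsigma_n\sqrt{A(1/2+\gamma)}+C\kappa$.

**Lower bound.** Choose an admissible $f$ with $\mathcal C(f)\le\mathcal C^*+\kappa$. By the upper bound, $\sigma_{M,i}\le C\kappa\sqrt A$ for every $i$. Put $\phi=\psi(1)^{-1}f$. Since $|1-\zeta|^2\le4$, Proposition 2, Lemma 1(b) and Hadamard's inequality give
$$\|\phi-\mathrm{Id}\|_*^2\ge\frac14\int_{\mathbb T}\mathcal E(\phi)\ge\frac12\sum_i\log\frac1{\sigma_{M,i}}-C\ge\frac A2\,(1-o(1)).$$
The $i$th column of $\psi(1)^{-1}$ has norm $1/\varsigma_i$. The triangle inequality therefore gives
$$\|\phi-\mathrm{Id}\|_*\le\sum_i\frac{\|f^i-\psi^i(1)\|_*}{\varsigma_i}\le\sum_i\frac{\sigma_{I,i}}{\varsigma_i}+C\le\frac{\mathcal C(f)}{\kappa k_n\varsigma_n}+C .$$
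Hence $\mathcal C^*\ge\kappa k_n\varsigma_n\sqrt{A/2}\,(1-o(1))$. Since $\gamma$ was arbitrary, the two bounds agree to leading order. ∎
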